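# Tree Networks for Conflicting Nonembedded Independencies: Polynomial Dimension Implies Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several experts pool their conditional independencies, the known construction of an acyclic dependency structure requires that all conflicts be removed first. We construct a structure for an *arbitrary* set of nonembedded independencies over finite domains. It is a tree with hidden variables, and it represents exactly every distribution that satisfies the set. Our main result bounds its size by the number of free parameters that the independencies leave, counting distributions with zeros. If this number is polynomial in the input size and the domain size, for all domain sizes, then the tables have quasi-polynomial size, and exact inference from them takes quasi-polynomially many operations. The tree is computed from the independencies alone, by a search that we do not claim to be efficient. We also show that removing conflicts can be exponentially wasteful. There are sets on $n$ variables with $d$ values each that leave at most $nd^3$ parameters, although every factorization they imply over the original variables has a factor on more than $n^{1/3}$ variables.

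**Index Terms**—Probabilistic networks, conditional independence, multivalued dependencies, conflicts, hidden variables, tree decompositions.

## 1 Introduction

Experts are asked for conditional independencies for two reasons. Independencies reduce the number of parameters of a joint distribution, and they suggest a structure on which probabilities can be propagated. The two benefits need not come together. A Bayesian network with boundedly many parents per node has few parameters, yet inference in such networks is NP-hard [8].

Wong and Butz [26] studied independencies pooled from several experts. They concentrated on *nonembedded* statements, those that mention every variable. If the pooled set is *conflict-free*, their algorithm returns an acyclic hypergraph that expresses it exactly. Otherwise the conflicts go back to the experts. However, conflicting statements can all be true, and then resolving the conflict discards knowledge. This raises two questions. How much is lost by discarding it? What can be built if all of it is kept?

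We answer the second question with a general theorem. Let $G$ be any set of nonembedded independencies on $n$ variables. Let $D(d)-1$ be the dimension of the set of all distributions that satisfy $G$ when each variable has $d$ values, and let $\rho$ be the growth exponent of $D(d)$. From $G$ alone we construct a tree with fewer than $2n$ nodes. Every distribution satisfying $G$ is represented exactly on this tree, using hidden variables with at most

$$\big(|G|\,D(d)\big)^{O(\rho\,\log n\,\log(2\rho\log n))}$$

values each. Thus, for nonembedded independencies, the two benefits do come together, up to a quasi-polynomial loss. Whenever the statements force polynomially many parameters at every domain size, they also force a tree of quasi-polynomial size.

The answer to the first question is that the loss can be exponential. We give sets for which one hidden variable with $d^2$ values makes all the variables independent, while every conflict-free set of consequences leads to a table with more than $d^{n^{1/3}}$ entries.

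The main idea is to decompose the sets of variables that can change together, instead of the variables themselves. A hidden variable records what stays fixed when only some of these changes are allowed. The dimension is then used twice, once to bound the number of values of each hidden variable and once to show that a narrow decomposition exists.

Section 2 fixes the terminology, and Section 3 reviews earlier work. Section 4 contains the construction and the main theorem. Section 5 measures the cost of removing conflicts, and Section 6 concludes. The propositions are proved in the Appendix.

## 2 Basic Notions

### 2.1 Independencies and Their Dimension

Let $N$ be a set of $n\ge2$ variables, each with values in $\{0,\dots,d-1\}$, where $d\ge2$. A *tuple* assigns a value to every variable, and a *relation* is a set of tuples. The *support* of a distribution $\phi$ is the relation on which it is positive. Zeros are allowed, so smaller domains are included. We write $\log$ for the binary logarithm.

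Let $X,Y,Z$ be disjoint sets with union $N$, where $Y$ and $Z$ are nonempty. As in [26], the independence of $Y$ and $Z$ given $X$ is called a nonembedded *generalized multivalued dependency* (GMVD) and is written $X\Rightarrow\Rightarrow Y\mid Z$. It holds for $\phi$ exactly when

$$\phi(x,y,z)\,\phi(x,y',z')=\phi(x,y,z')\,\phi(x,y',z)\tag{1}$$

for all values $x,y,y',z,z'$.

Throughout, $G$ is a nonempty set of nonembedded GMVDs, and $M(d)$ is the set of distributions satisfying $G$. This set is semialgebraic, and its dimension is the number of free parameters left by $G$. Put

$$D(d)=1+\dim M(d),\qquad \rho=\limsup_{d\to\infty}\frac{\log D(d)}{\log d}.$$

We use three standard facts [4, Section 2.8]. Dimension is monotone under inclusion, it does not increase under polynomial maps, and the dimension of a finite union is the largest dimension of its parts.

### 2.2 Tree Networks

A *tree structure* is a rooted tree in which every variable of $N$ is assigned a node, called its *host*. A *tree network* on this structure has a finite-valued variable $g_a$ at each node $a$, with joint distribution

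$$P(g_{\mathrm{root}})\prod_{b\ne\mathrm{root}}P\big(g_b\mid g_{\mathrm{parent}(b)}\big).\tag{2}$$

Each variable of $N$ is a specified function of the variable at its host. The network *represents* the resulting distribution on $N$.

Suppose there are $O(n)$ nodes and each $g_a$ has at most $K$ values. Then the network has $O(nK^2)$ table entries. One pass from the leaves to the root computes the probability of any partial assignment to $N$ in $O(nK^2)$ arithmetic operations.

### 2.3 Connected Sets

The GMVD $X\Rightarrow\Rightarrow Y\mid Z$ *cuts* a set $U\subseteq N$ if $U$ is disjoint from $X$ and meets both $Y$ and $Z$. A nonempty set is *connected* if no member of $G$ cuts it. Let $\mathcal C$ be the family of connected sets. It contains all singletons. Two connected sets *touch* if their union is connected.

**Proposition 1.**

1. *Connected sets that intersect touch. Hence the maximal connected subsets of any $W\subseteq N$, called its components, partition $W$.*
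2. *Let $X\Rightarrow\Rightarrow Y\mid Z$ be in $G$, and let $W\cap X=\emptyset$. The components of $W$ are those of $W\cap Y$ together with those of $W\cap Z$.*
3. *Two connected sets fail to touch if and only if, for some $X\Rightarrow\Rightarrow Y\mid Z$ in $G$, one lies in $Y$ and the other in $Z$.*

For $\mathcal Z\subseteq\mathcal C$, let $\alpha(\mathcal Z)$ be the largest number of pairwise nontouching members of $\mathcal Z$. A *separation* is a partition $(\mathcal L,\mathcal Z,\mathcal R)$ of $\mathcal C$, with empty parts allowed, in which no member of $\mathcal L$ touches a member of $\mathcal R$.

**Example 1.** Let $N=\{A,B,C\}$. One expert supplies $A\Rightarrow\Rightarrow B\mid C$, and another supplies $B\Rightarrow\Rightarrow A\mid C$. This pair is not conflict-free. The connected sets are the singletons, $\{A,B\}$, and $N$. One separation is

$$\mathcal L=\{\{A\},\{B\}\},\qquad\mathcal Z=\{\{A,B\},N\},\qquad\mathcal R=\{\{C\}\}.$$

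## 3 Related Research

The construction in [26] builds on the correspondence between conflict-free multivalued dependencies and acyclic schemes [2], [19]. Sciore [24] argued that conflicts reveal an incomplete specification. Beeri and Kifer [3] introduced new attributes to eliminate intersection anomalies, the kind of conflict seen in Example 1. Their work is the closest precedent for our use of hidden variables. In Example 1, our hidden variable is the common part of Gács and Körner [11]. Kenig et al. [15] obtain acyclic schemes by selecting compatible dependencies. We know of no earlier result that bounds the size of a tree representation by the dimension for arbitrary nonembedded independencies.

Independencies need not give a factorization over small cliques when zeros are allowed [13], [22]. Chandgotia and Meyerovitch [6] ask which parametrizations remain available in that case. Vandermeulen, Tai, and Aragam [25] derive estimation bounds from the Markov property of a graph. For graphs, large treewidth is known to obstruct inference under complexity assumptions [7]. These results concern independencies described by a graph on the original variables, whereas the sets in Section 5 have no useful description of that kind. If embedded statements are allowed, even the consequences of two Bayesian network structures are undecidable [18].

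Several of our tools are borrowed. Connected sets are the difference sets of two-tuple relations satisfying $G$, a standard device in dependency theory [23]. For a graph, the touching relation gives the blob graph of [12]. Measuring a tree decomposition by independence numbers is due to Yolov [27] and to Dallard, Milanič, and Štorgel [10], and our recursion is of the type used in [9]. The passage from flows to separators follows Leighton and Rao [17] and Linial, London, and Rabinovich [20]. Related arguments for hypergraphs appear in [16] and [21]. Alon [1] studies a different kind of code with connected differences. Entropy bounds for relations with functional dependencies appear in [14].

## 4 Constructing the Dependency Structure without Removing Conflicts

### 4.1 Free Relations

For tuples $s$ and $t$, let $\Delta(s,t)$ be the set of variables on which they differ. A relation is *free* if $\Delta(s,t)$ is connected for all distinct tuples $s,t$ in it.

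**Proposition 2.** *Every distribution supported within a free relation satisfies $G$. Consequently, a free relation has at most $D(d)$ tuples.*

This is the only property of $D(d)$ that the construction uses. Varying a single variable gives a free relation, so $d\le D(d)\le d^n$ and $1\le\rho\le n$.

### 4.2 Hidden Variables

Fix $\phi\in M(d)$, with support $r$. Write $s[U\leftarrow t]$ for the tuple that agrees with $t$ on $U$ and with $s$ elsewhere.

**Proposition 3.** *If $s,t\in r$ and $U$ is a component of $\Delta(s,t)$, then $s[U\leftarrow t]\in r$.*

For $\mathcal M\subseteq\mathcal C$, an *$\mathcal M$-move* is a step from $s\in r$ to $t\in r$ with $\Delta(s,t)\in\mathcal M$. Given $\mathcal Z\subseteq\mathcal C$, call two tuples of $r$ equivalent if a sequence of $(\mathcal C-\mathcal Z)$-moves joins them. The *hidden variable* $g_{\mathcal Z}$ assigns to each tuple of $r$ its equivalence class. It depends on $\phi$ only through $r$.

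**Example 2.** Let $\mathcal Z$ consist of the connected sets that meet a set $h\subseteq N$. By Proposition 3, two tuples of $r$ are equivalent exactly when they agree on $h$. Thus an ordinary hyperedge is a special case of a hidden variable.

The next proposition shows that hidden variables act as separators.

**Proposition 4.** *Let $(\mathcal L,\mathcal Z,\mathcal R)$ be a separation. Let $F$ and $F'$ be functions on $r$ such that $F$ is unchanged by $\mathcal R$-moves and $F'$ is unchanged by $\mathcal L$-moves. Then $F$ and $F'$ are independent given $g_{\mathcal Z}$ under $\phi$.*

In Example 1, it says that $(A,B)$ and $C$ are independent given $g_{\mathcal Z}$.

We next count the values of a hidden variable. Fix an order on $N$, and call the lexicographically least tuple of each class its *representative*.

**Proposition 5.** *If $s$ and $t$ represent different classes of $g_{\mathcal Z}$, then every component of $\Delta(s,t)$ belongs to $\mathcal Z$.*

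**Proposition 6.** *If $k\ge1$ is an integer and $\alpha(\mathcal Z)\le k$, then $g_{\mathcal Z}$ has at most $D(d)^{2k-1}|G|^{k-1}$ values.*

This bound does not involve the number of variables needed to meet all members of $\mathcal Z$. That number can be far larger than $\alpha(\mathcal Z)$.

### 4.3 Decompositions

A *decomposition* of $\mathcal V\subseteq\mathcal C$ is a finite tree with a *bag* $\mathcal Z_a\subseteq\mathcal V$ at each node $a$, subject to two conditions:

1. For each $U\in\mathcal V$, the nodes whose bags contain $U$ form a nonempty subtree.
2. Any two touching members of $\mathcal V$ lie in a common bag.

Its *width* is $\max_a\alpha(\mathcal Z_a)$.

**Theorem 1.** *From a decomposition of $\mathcal C$ of width at most $k$, one can compute a tree structure with at most $2n-1$ nodes that has the following property. For every $d$, each $\phi\in M(d)$ is represented on this structure with at most $(|G|D(d))^{2k}$ values per node.*

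**Proof.** For $v\in N$, the connected sets containing $v$ pairwise touch, so their subtrees pairwise intersect. By the Helly property of subtrees, some bag contains all of them. Choose its node as the host of $v$.

Root the tree. Keep the hosts and their least common ancestors, which are at most $2n-1$ nodes in all. Make the parent of each kept node its nearest kept proper ancestor. This defines the structure.

Now fix $\phi$ and put $g_a=g_{\mathcal Z_a}$ for every node of the original tree. Proposition 6 bounds the number of values. If $a$ hosts $v$, then no $(\mathcal C-\mathcal Z_a)$-move changes $v$, so $v$ is a function of $g_a$. It remains to prove (2).

Consider an edge $aa'$ of the original tree. Put $\mathcal Z=\mathcal Z_a\cap\mathcal Z_{a'}$. Let $\mathcal L$ consist of the connected sets that occur only on the side of $a$, and $\mathcal R$ of those that occur only on the side of $a'$. The two conditions make $(\mathcal L,\mathcal Z,\mathcal R)$ a separation.

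Bags on the side of $a$ contain no member of $\mathcal R$, so their variables are unchanged by $\mathcal R$-moves. The symmetric statement holds on the other side. By Proposition 4, the variables on the two sides are independent given $g_{\mathcal Z}$. Since $\mathcal Z\subseteq\mathcal Z_a$, the variable $g_{\mathcal Z}$ is a function of $g_a$. The two sides are therefore also independent given $g_a$.

List the kept nodes with ancestors first. Let $b$ be a kept node with parent $a$ in the new structure, and let $a'$ be the original child of $a$ in the direction of $b$. If $c$ is a kept node in the subtree of $a'$, the least common ancestor of $b$ and $c$ is kept and lies in that subtree, so it equals $b$. Hence all nodes listed before $b$ lie on the side of $a$. It follows that $g_b$ is independent of their variables given $g_a$, and the chain rule gives (2). □

### 4.4 A Construction Algorithm

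We now show that a decomposition of small width always exists. Let $N_0$ be a component of $N$. Give each $w\in N_0$ a weight $x_w\ge0$, and put $x(U)=\sum_{w\in U}x_w$. For $u,v\in N_0$, define $\delta(u,u)=0$ and

$$\delta(u,v)=\min\{x(U): U\in\mathcal C,\ u,v\in U\}\qquad(u\ne v).$$

By Proposition 1, every such $U$ lies in $N_0$, and $\delta$ is a pseudometric.

**Proposition 7.** *Let $T\subseteq N_0$ have even size $m\ge2$. There are weights with $x(N_0)=1$ such that*

$$\sum_{(u,v)\in T\times T}\delta(u,v)\ \ge\ \frac{m^2}{2\rho}.$$

The reason is that, without such weights, a large flow could be sent between the members of $T$ through connected sets. Encoding messages along this flow would produce too large a free relation.

To turn weights into a separation, we use Bourgain's theorem in the following form [5], [20]. *There is an absolute constant $c_0$ such that, for every pseudometric $\delta$ on a set $T$ of $m\ge2$ points, some random nonempty set $S\subseteq T$ satisfies*

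$$\mathbb E\,|\delta(u,S)-\delta(v,S)|\ \ge\ \frac{\delta(u,v)}{c_0\log m}\qquad\text{for all }u,v\in T.\tag{3}$$

Let $m_0$ be the least positive even integer with

$$m_0>32\,c_0\,\rho\,(1+\ln n)\log m_0.\tag{4}$$

Then $m_0=O(\rho\log n\,\log(2\rho\log n))$.

**Proposition 8.** *For every family $\mathcal I$ of $m_0$ pairwise nontouching connected sets, there is a separation $(\mathcal L,\mathcal Z,\mathcal R)$ with*

$$\alpha(\mathcal Z)<\min\big(|\mathcal I\cap\mathcal L|,\ |\mathcal I\cap\mathcal R|\big).\tag{5}$$

The following procedure takes an integer $m\ge2$ and families $\mathcal W\subseteq\mathcal V\subseteq\mathcal C$ with $\alpha(\mathcal W)\le m$.

**Algorithm 1.** Decompose$(\mathcal V,\mathcal W,m)$

1. If $\alpha(\mathcal V)\le m$, return a single root with bag $\mathcal V$.
2. Add members of $\mathcal V$ to $\mathcal W$, one at a time, until $\alpha(\mathcal W)=m$. Choose a family $\mathcal I\subseteq\mathcal W$ of $m$ pairwise nontouching sets.
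3. Search for a separation satisfying (5). If there is none, abort the whole run. Otherwise replace $\mathcal L,\mathcal Z,\mathcal R$ by their intersections with $\mathcal V$.
4. Call Decompose$(\mathcal L\cup\mathcal Z,\ (\mathcal W\cap\mathcal L)\cup\mathcal Z,\ m)$ and Decompose$(\mathcal R\cup\mathcal Z,\ (\mathcal W\cap\mathcal R)\cup\mathcal Z,\ m)$.
5. Attach the two returned roots to a new root with bag $\mathcal W\cup\mathcal Z$, and return the resulting tree.

**Theorem 2.** *Algorithm 1 terminates. Unless it aborts, it returns a decomposition of $\mathcal V$ of width at most $2m$ whose root bag contains $\mathcal W$. It does not abort when $m=m_0$.*

**Proof.** We use induction on $|\mathcal V|$. Step 1 is correct. Step 2 is possible because adding one set raises $\alpha$ by at most one. Since $\mathcal I\subseteq\mathcal V$, inequality (5) survives the intersections in Step 3. In particular, $\mathcal L$ and $\mathcal R$ are nonempty, so both recursive calls have smaller first arguments.

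No member of $\mathcal L$ touches a member of $\mathcal R$. Hence $\alpha(\mathcal W\cap\mathcal L)+|\mathcal I\cap\mathcal R|\le\alpha(\mathcal W)=m$, and

$$\alpha\big((\mathcal W\cap\mathcal L)\cup\mathcal Z\big)\le m-|\mathcal I\cap\mathcal R|+\alpha(\mathcal Z)<m.$$

The first call is thus legitimate, and so is the second by symmetry. The new bag satisfies $\alpha(\mathcal W\cup\mathcal Z)\le 2m$.

Every touching pair in $\mathcal V$ lies within $\mathcal L\cup\mathcal Z$ or within $\mathcal R\cup\mathcal Z$, so it lies in a common bag. A member of $\mathcal Z$ occurs in the new root and in both old roots. A member of $\mathcal L$ does not occur in the second tree, and if it occurs in the new root then it occurs in the root of the first tree. The case of $\mathcal R$ is symmetric. Hence the occurrences of each set form a nonempty subtree.

The last assertion follows from Proposition 8. □

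### 4.5 The Relationship between the Constructed Structure and the Dimension

Combining the two theorems gives our main result.

**Theorem 3.** *Let $G$ be any nonempty set of nonembedded GMVDs on $n\ge2$ variables. From $G$ alone one can compute a tree structure with at most $2n-1$ nodes and an integer*

$$k=O\big(\rho\,\log n\,\log(2\rho\log n)\big)$$

*with the following property. For every $d\ge2$, every distribution in $M(d)$ is represented exactly by a tree network on this structure with at most $(|G|D(d))^{2k}$ values per node. The implied constant is absolute.*

**Proof.** Run Decompose$(\mathcal C,\emptyset,m)$ for $m=2,4,6,\dots$ until a run succeeds. Each step is a finite search, and the value of $\rho$ is not needed. By Theorem 2, success occurs for some $m\le m_0$. Apply Theorem 1 with $k=2m$. □

**Corollary 1.** *Put $\sigma=n+|G|$.*

1. *Suppose $c\ge1$ and $D(d)\le(\sigma d)^c$ for all $d\ge2$. Then every distribution in $M(d)$ has a tree network with*
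$$(\sigma d)^{O(c^2\log n\,\log(2c\log n))}$$
*table entries. Given the tables, the same bound holds for the number of operations needed to compute the probability of a partial assignment.*
2. *Conversely, if every distribution in $M(d)$ has a tree network with at most $2n-1$ nodes and at most $K$ values per node, then $D(d)\le2nK^2$.*

**Proof.** In part 1 we have $\rho\le c$ and $|G|D(d)\le(\sigma d)^{c+1}$. Apply Theorem 3 and Section 2.2.

In part 2 there are finitely many choices of the tree, the hosts, and the functions giving the variables of $N$. For each choice, the represented distribution is a polynomial function of at most $(2n-1)K^2$ table entries. Hence $\dim M(d)\le(2n-1)K^2$. □

Call a bound of the form $(\sigma d)^{(\log\sigma)^{O(1)}}$, valid for all $d$, *quasi-polynomial*. By Corollary 1, a class of sets of nonembedded GMVDs has quasi-polynomial dimension **if and only if** its distributions have tree networks with fewer than $2n$ nodes and quasi-polynomial tables.

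## 5 The Cost of Removing Conflicts

Theorem 3 would be false without hidden variables, even if cyclic structures were allowed.

**Theorem 4.** *For every prime power $q$, there is a set $G$ of at most $n^2$ nonembedded GMVDs on $n=(q+2)(q^2+q+1)$ variables with the following properties.*

1. *Every distribution in $M(d)$ is a mixture of at most $d^2$ product distributions. In particular, $D(d)\le nd^3$.*
2. *Let $\mathcal H$ be a hypergraph on $N$. Suppose that every distribution satisfying $G$, over every finite domain, is a product of factors defined on the hyperedges of $\mathcal H$. Then some hyperedge has at least $q+2>n^{1/3}$ variables.*

**Proof.** Take a projective plane of order $q$. It has $Q=q^2+q+1$ points and $Q$ lines. Each point lies on $q+1$ lines, and two points lie on exactly one common line. Order the points.

Introduce a variable $A_p$ for every point $p$, and a variable $B_{p,\ell}$ for every point $p$ and line $\ell$ through $p$. The sets

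$$X_p=\{A_p\}\cup\{B_{p,\ell}:\ell\ni p\}$$

have size $q+2$ and partition $N$. If $p$ is not the first point of $\ell$, write $B^-_{p,\ell}$ for $B_{p',\ell}$, where $p'$ immediately precedes $p$ on $\ell$. Consider the functional dependencies

$$B_{p,\ell}\to B^-_{p,\ell},\qquad A_p\to B^-_{p,\ell},\tag{6}$$

$$X_p\to v\qquad(v\notin X_p).\tag{7}$$

For each dependency $X\to v$ in (6) and (7), put $X\Rightarrow\Rightarrow\{v\}\mid N-X-\{v\}$ into $G$. There are at most $2n+Qn\le n^2$ of these. The functional dependencies themselves are not imposed.

Call a set *closed* if, whenever it contains the left side of one of (6) and (7), it contains the right side. A nonempty set with closed complement is connected. Conversely, a connected set with at least two elements has closed complement. By (7), such a set meets every $X_p$. In particular, no two-element set is connected.

*Part 1.* Let $\mathcal Z$ consist of the connected sets with at least two elements. For a variable $v$, take $\mathcal L=\{\{v\}\}$ and let $\mathcal R$ consist of the other singletons. This is a separation, so Proposition 4 makes $v$ independent of $N-\{v\}$ given $g_{\mathcal Z}$. As this holds for every $v$, the variables are mutually independent given $g_{\mathcal Z}$.

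Let $r_0$ be the set of representatives of $g_{\mathcal Z}$. By Proposition 5, the set on which two representatives agree is an intersection of closed sets, and so is closed. Thus $r_0$ satisfies (6) and (7) as functional dependencies.

Let $H$ denote entropy under the uniform distribution on $r_0$. Treat $B^-_{p,\ell}$ as a constant when $p$ is first on $\ell$. For every $p$,

$$\begin{aligned}
\log|r_0|=H(X_p)&\le H(A_p)+\sum_{\ell\ni p}H(B_{p,\ell}\mid A_p)\\
&\le\log d+\sum_{\ell\ni p}H(B_{p,\ell}\mid B^-_{p,\ell})\\
&=\log d+\sum_{\ell\ni p}\big(H(B_{p,\ell})-H(B^-_{p,\ell})\big).
\end{aligned}$$

Sum over $p$. The differences telescope along each line to at most $\log d$. Hence $Q\log|r_0|\le2Q\log d$, and $|r_0|\le d^2$. Counting the parameters of a mixture gives $D(d)\le d^2+d^2n(d-1)\le nd^3$.

*Part 2.* We first check that the closure of a single variable under (6) contains at most one element of each $X_p$. The closure of $B_{p',\ell}$ can meet $X_p$ only in $B_{p,\ell}$. The closure of $A_p$ meets $X_p$ only in $A_p$. For $p'\ne p$, the closure of $A_{p'}$ can meet $X_p$ only in $B_{p,\ell}$, where $\ell$ is the line through $p$ and $p'$.

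Suppose that the hyperedges $h_1,\dots,h_e$ of $\mathcal H$ all have size at most $q+1$. Let $\bar h_i$ be the closure of $h_i$ under (6). It is the union of the closures of its elements, so it contains no $X_p$. It is therefore closed and different from $N$.

Let $t_i$ be the tuple with value $0$ on $\bar h_i$ and value $i$ elsewhere. For $i\ne j$, the tuples $t_i$ and $t_j$ agree exactly on the closed set $\bar h_i\cap\bar h_j$. Thus $\{t_1,\dots,t_e\}$ is free, and the uniform distribution $\phi$ on it satisfies $G$.

Write $\phi$ as a product of factors $\psi_i$ on the sets $h_i$. Since $\phi(t_i)>0$, the factor $\psi_i$ is nonzero on the all-zero assignment to $h_i$. Hence $\phi$ is nonzero on the all-zero tuple. But this tuple is none of the $t_i$, a contradiction. □

Part 2 applies to the acyclic hypergraph of any conflict-free set implied by $G$, since the distributions satisfying such a set factorize over that hypergraph. The resulting Markov network has at least $d^{q+2}-1$ free parameters, which is exponential in $n^{1/3}$ already for binary variables. Part 2 applies equally to any Bayesian network structure on $N$ implied by $G$. Keeping the conflicts gives a star with one hidden center and $O(nd^3)$ table entries.

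## 6 Conclusion

Conflicting nonembedded independencies need not be discarded in order to obtain a structure for propagation. Every such set determines a tree that represents all of its distributions. The tables are quasi-polynomial whenever the set leaves quasi-polynomially many parameters at all domain sizes. Insisting on conflict-freedom, in contrast, can raise the number of parameters from polynomial to exponential.

The result has limits. The tree is not claimed to be a perfect map, and the meaning of its hidden variables depends on the support of the distribution. Our procedure for finding the tree uses exhaustive search. We do not know whether a comparable tree can be found efficiently, or whether polynomial dimension always gives tables of polynomial size.

## Appendix: Proofs of Propositions

**Proof of Proposition 1.** Let $X\Rightarrow\Rightarrow Y\mid Z$ be in $G$. A connected set disjoint from $X$ lies wholly in $Y$ or wholly in $Z$. This gives part 2. It also shows that the GMVD cuts a union of two connected sets exactly when one lies in $Y$ and the other in $Z$, which is part 3. Such sets are disjoint, and part 1 follows. □

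**Proof of Proposition 2.** Consider (1) for a member of $G$. It is trivial if $y=y'$ or $z=z'$. Otherwise, on each side of (1), the two tuples differ on a set that is cut. They cannot both belong to a free relation, so both sides vanish. A free relation with $j$ tuples therefore gives a simplex of dimension $j-1$ inside $M(d)$. □

**Proof of Proposition 3.** We use induction on the size of $W=\Delta(s,t)$. If $W$ is connected, then $U=W$ and the tuple in question is $t$.

Otherwise some $X\Rightarrow\Rightarrow Y\mid Z$ in $G$ cuts $W$. We may assume $U\subseteq Y$. The tuples $s$ and $t$ agree on $X$, so (1) shows that $t'=s[Y\leftarrow t]$ lies in $r$. The set $\Delta(s,t')=W\cap Y$ is smaller than $W$ and has $U$ as a component. By induction, $s[U\leftarrow t]=s[U\leftarrow t']\in r$. □

**Proof of Proposition 4.** Let $A$ be the union of the members of $\mathcal L$. Every member of $\mathcal R$ is disjoint from $A$. Write $s*t$ for the tuple that agrees with $s$ on $A$ and with $t$ elsewhere.

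Let $o\in r$. Suppose $s$ is reached from $o$ by $\mathcal L$-moves $o=s_0,s_1,\dots$, and $t$ is reached from $o$ by $\mathcal R$-moves $o=t_0,t_1,\dots$. We claim that

$$\phi(s_i*t_j)=\phi(s_i)\,\phi(t_j)/\phi(o).\tag{8}$$

This holds when $i=0$ or $j=0$, since $s_i*o=s_i$ and $o*t_j=t_j$. For $i,j\ge1$, the sets $\Delta(s_{i-1},s_i)$ and $\Delta(t_{j-1},t_j)$ lie on opposite sides of a member of $G$, by Proposition 1. So (1) gives

$$\phi(s_i*t_j)\,\phi(s_{i-1}*t_{j-1})=\phi(s_i*t_{j-1})\,\phi(s_{i-1}*t_j),$$

and (8) follows by induction on $i+j$. In particular, all the tuples $s_i*t_j$ lie in $r$. Thus $s*t$ is joined to $s$ by $\mathcal R$-moves and to $t$ by $\mathcal L$-moves.

Let $E_{\mathcal L}$ and $E_{\mathcal R}$ be the sets of tuples reached from $o$ by the two kinds of moves, and put $E=\{s*t:s\in E_{\mathcal L},\ t\in E_{\mathcal R}\}$. Then $E$ contains $o$ and lies within the class of $o$.

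We show that $E$ is the whole class. Let $e'$ be obtained from $e=s*t\in E$ by an $\mathcal L$-move. The tuple $s$ is reached from $e$ by $\mathcal R$-moves. Applying (8) with $e$ in place of $o$ shows that $s'=e'*s$ lies in $r$. Since $\Delta(s,s')=\Delta(e,e')\in\mathcal L$, we have $s'\in E_{\mathcal L}$. Hence $e'=s'*t\in E$. The argument for $\mathcal R$-moves is symmetric.

The map $(s,t)\mapsto s*t$ is a bijection from $E_{\mathcal L}\times E_{\mathcal R}$ to $E$. By (8), its two coordinates are independent given $E$. Finally, $F(s*t)=F(s)$ and $F'(s*t)=F'(t)$. □

**Proof of Proposition 5.** Suppose a component $U$ of $\Delta(s,t)$ is not in $\mathcal Z$. By symmetry, assume that $t$ has the smaller value at the first variable of $U$. By Proposition 3, $s[U\leftarrow t]$ lies in $r$. It is equivalent to $s$ and lexicographically smaller, a contradiction. □

**Proof of Proposition 6.** Write $D=D(d)$. For $W\subseteq N$, let $\mathcal Z[W]$ consist of the members of $\mathcal Z$ contained in $W$. Call a relation *$W$-admissible* if, for all of its tuples $s$ and $t$, every component of $\Delta(s,t)$ belongs to $\mathcal Z[W]$. By Proposition 5, the representatives form an $N$-admissible relation. It therefore suffices to prove the following by induction on $j\ge1$: if $r'$ is $W$-admissible and $\alpha(\mathcal Z[W])\le j$, then

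$$|r'|\le D^{2j-1}|G|^{j-1}.$$

Call two distinct tuples of $r'$ *adjacent* if their difference set is not connected. Call $X\Rightarrow\Rightarrow Y\mid Z$ in $G$ *relevant* if both numbers

$$j_1=\alpha(\mathcal Z[W\cap Y]),\qquad j_2=\alpha(\mathcal Z[W\cap Z])$$

are positive. By Proposition 1, we have $j_1+j_2\le j$, and any two adjacent tuples agree on the set $X$ of some relevant GMVD.

If $j=1$, no GMVD is relevant. Then $r'$ is free, and Proposition 2 applies.

Let $j\ge2$. Fix $s\in r'$ and a relevant GMVD, and consider the tuples $t\in r'$ that agree with $s$ on $X$. By part 2 of Proposition 1, the tuples $s[Y\leftarrow t]$ form a $(W\cap Y)$-admissible relation. Likewise, the tuples $s[Z\leftarrow t]$ form a $(W\cap Z)$-admissible relation. These two tuples determine $t$, and $j_1,j_2<j$. By induction, the number of such $t$, including $s$, is at most

$$D^{2j_1-1}|G|^{j_1-1}\cdot D^{2j_2-1}|G|^{j_2-1}\le D^{2j-2}|G|^{j-2}.$$

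Summing over $G$, we find that $s$ and the tuples adjacent to it number at most $D^{2j-2}|G|^{j-1}$.

A maximal set of pairwise nonadjacent tuples of $r'$ is free, so it has at most $D$ members. Every tuple of $r'$ equals or is adjacent to one of them. The bound follows. □

**Proof of Proposition 7.** Take a variable $y(u,v,U)\ge0$ for each ordered pair of distinct $u,v\in T$ and each connected set $U$ containing both. Maximize $\lambda$ subject to

$$\sum_U y(u,v,U)=\lambda\ \ \text{for each pair }(u,v),\qquad\sum_{(u,v,U):\,w\in U}y(u,v,U)\le1\ \ \text{for each }w\in N_0.$$

The optimum $\lambda$ is finite, and it is positive because $N_0$ is connected. It is attained at a rational point. By linear programming duality, there are weights $x_w\ge0$ with $x(N_0)=\lambda$ and $\sum_{u,v\in T}\delta(u,v)\ge1$. After dividing the weights by $\lambda$, it remains to prove that $\rho\ge\lambda m^2/2$.

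Choose an integer $b$ such that all the numbers $b\,y(u,v,U)$ are integers and $2^{\lambda b}\ge m$. Let $\mathbb F$ be the field with $2^{\lambda b}$ elements, identified additively with the strings of $\lambda b$ bits. Choose distinct elements $\xi_v\in\mathbb F$ for $v\in T$.

A *message* is a family $(p_u)_{u\in T}$ of polynomials over $\mathbb F$ of degree less than $m/2$. For each pair $u\ne v$, divide the bits of $p_u(\xi_v)$ into fixed blocks, with one block of length $b\,y(u,v,U)$ for each $U$. Give each variable $w$ the concatenation of all blocks $(u,v,U)$ with $w\in U$. This uses at most $b$ bits per variable, so each message gives a tuple with domain size $d=2^b$.

Take two distinct messages, and let $(p_u)$ now denote their difference. Their tuples differ exactly on the union of the sets $U$ for which some block $(u,v,U)$ of this difference is nonzero. For each $u$ with $p_u\ne0$, let $W_u$ be the union of those sets that occur with first index $u$.

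The polynomial $p_u$ is nonzero at $\xi_v$ for at least $m/2+1$ elements $v\in T$. Hence $W_u$ is nonempty, and it contains $u$ and all of these elements. It is connected, being a union of connected sets that contain $u$. Any two of the sets $W_u$ intersect, since each contains more than half of $T$. Their union is therefore nonempty and connected.

Thus distinct messages give distinct tuples, and these tuples form a free relation of size $|\mathbb F|^{m^2/2}=d^{\lambda m^2/2}$. Since $b$ can be arbitrarily large, Proposition 2 gives $\rho\ge\lambda m^2/2$. □

**Proof of Proposition 8.** Write $m=m_0$. Let $N_0$ be a component of $N$ containing a member of $\mathcal I$. If another member lies outside $N_0$, take $\mathcal Z=\emptyset$, let $\mathcal L$ consist of the connected subsets of $N_0$, and let $\mathcal R$ consist of the remaining connected sets.

Otherwise choose one variable from each member of $\mathcal I$. The members are disjoint, so this gives a set $T\subseteq N_0$ of size $m$. Take the weights of Proposition 7. By (3), there is a nonempty $S\subseteq T$ for which $f(w)=\delta(w,S)$ satisfies

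$$\sum_{(u,v)\in T\times T}|f(u)-f(v)|\ge\frac{m^2}{2c_0\rho\log m}.\tag{9}$$

The function $f$ maps $N_0$ into $[0,1]$. Moreover, $|f(u)-f(v)|\le x(U)$ whenever $u$ and $v$ lie in a connected set $U\subseteq N_0$.

For each connected $U\subseteq N_0$, choose $u\in U$ and put

$$J(U)=[\,f(u)-x(U),\ f(u)+x(U)\,].$$

This interval contains $f(U)$. If $U$ and $U'$ touch, the centers of their intervals differ by at most $x(U\cup U')\le x(U)+x(U')$, so the intervals intersect.

Let $\theta\in[0,1]$ be different from all values of $f$. Let $\mathcal Z_\theta$ consist of the sets $U$ with $\theta\in J(U)$, and let $\mathcal L_\theta$ consist of those whose interval lies below $\theta$. Put all other connected sets, including those outside $N_0$, into $\mathcal R_\theta$. This is a separation.

If $U\in\mathcal Z_\theta$, then $0<|f(w)-\theta|\le2x(U)$ for all $w\in U$. Consequently,

$$1=\sum_{w\in U}\frac{x_w}{x(U)}\le\sum_{w\in U}2\min\Big(1,\frac{x_w}{|f(w)-\theta|}\Big).$$

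Nontouching sets are disjoint. Hence $\alpha(\mathcal Z_\theta)$ is at most the last sum taken over all $w\in N_0$. Integrating gives

$$\int_0^1\alpha(\mathcal Z_\theta)\,d\theta\le4\sum_w\int_0^1\min\Big(1,\frac{x_w}{z}\Big)\,dz=4\sum_{w:\,x_w>0}x_w\Big(1+\ln\frac1{x_w}\Big)\le4(1+\ln n).\tag{10}$$

The last step uses $x(N_0)=1$ and the bound $\ln n$ on the entropy of a distribution on at most $n$ points.

Let $\beta(\theta)$ be the number of $u\in T$ with $f(u)<\theta$, and put $\mu=\min(\beta,m-\beta)$. The left side of (9) equals $\int_0^1 2\beta(m-\beta)\,d\theta$, which is at most $2m\int_0^1\mu\,d\theta$. By (4),

$$\int_0^1\mu(\theta)\,d\theta\ge\frac{m}{4c_0\rho\log m}>8(1+\ln n).$$

Comparison with (10) gives a $\theta$ with $\mu(\theta)>2\alpha(\mathcal Z_\theta)$.

A member of $\mathcal I$ whose chosen variable $u$ has $f(u)<\theta$ belongs to $\mathcal L_\theta$ or to $\mathcal Z_\theta$. At most $\alpha(\mathcal Z_\theta)$ members of $\mathcal I$ belong to $\mathcal Z_\theta$. Therefore

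$$|\mathcal I\cap\mathcal L_\theta|\ge\mu(\theta)-\alpha(\mathcal Z_\theta)>\alpha(\mathcal Z_\theta).$$

The same argument applies to $\mathcal R_\theta$, which proves (5). □
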